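# Convex Hulls of Reachable Sets in Any Dimension and over Any Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many simulations are needed to compute the convex hull of the reachable set of a nonlinear system with bounded disturbances, when neither the state dimension nor the horizon is bounded. We consider contracting systems whose second derivatives obey a trace bound, which smooth neural feedback loops and sparse networks satisfy uniformly in their size. The answer depends on the ratio $\mu$ of the fastest to the slowest contraction rate, and it changes abruptly at $\mu=2$. For $\mu<2$, one supporting hyperplane of accuracy $\epsilon$ costs $\exp(O(\log^2(1/\epsilon)))$ simulations, which is optimal in general. For $\mu>2$, it costs $\exp(\epsilon^{-(2-4/\mu)+o(1)})$, however weak the nonlinearity. The same threshold decides whether small disturbances keep the reachable sets convex at all times, and we find the sharp constant. On a bounded horizon, without contraction, we compute the distance from the non-convex reachable set to any convex target with a number of simulations that is polynomial in $1/\epsilon$ and independent of the dimension.

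## I. Introduction

Safety verification and robust control rely on reachable sets, and methods with guaranteed accuracy usually have a cost exponential in the state dimension. We ask how much of this cost is unavoidable.

Consider the system
$$\dot x=F(t,x,w):=f(t,x)+g(t,x)w,\qquad x(0)\in\mathcal X_0,\quad w(t)\in\mathcal W,\quad t\in[0,T],\tag{1}$$
where $\mathcal X_0,\mathcal W\subset\mathbb R^n$ are compact and convex. Let $\mathcal X_t$ be its reachable set at time $t$, and $\mathrm H(\mathcal X_t)$ the convex hull of this set.

Lew, Bonalli, and Pavone [1] proved that if $g$ is invertible and the uncertainty sets have positive curvature, then $\mathrm H(\mathcal X_t)$ is generated by extremal trajectories indexed by the unit sphere. Sampling the sphere gives accuracy $\epsilon$ with about $\epsilon^{-(n-1)/2}$ trajectories, times a constant that can grow exponentially with $T$ even for stable dynamics. They leave two limitations open: the cost in high dimension, and the conservatism of the convex hull.

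In high dimension, a convex set has to be accessed one hyperplane at a time, through its support function
$$h_T(d)=\max_{y\in\mathcal X_T}d^\top y,\qquad\|d\|=1.$$
Let $\mathsf N(\epsilon)$ be the number of simulations needed to compute $h_T(d)$ with accuracy $\epsilon$, in the worst case over **all dimensions and all horizons**. We fix a bound $\Lambda$ on the nonlinearity and assume that the contraction rates lie in $[1,\mu]$. Our main result (Theorem 1) is
$$\log\mathsf N(\epsilon)=\begin{cases}\Theta\big(\log^2(1/\epsilon)\big)&\text{if }1<\mu<2,\\[1mm]\epsilon^{-(2-4/\mu)+o(1)}&\text{if }\mu>2.\end{cases}\tag{2}$$
The first lower bound requires $\Lambda$ to be large enough, and the second holds for every $\Lambda>0$. The upper bounds come from solving the extremal equations of [1] by forward and backward sweeps, with noise in the adjoint equation.

We complete this result as follows.

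- We find the sharp condition under which the reachable sets are convex at all times, so that the convex hull loses nothing (Theorem 2).
- On a bounded horizon, we remove both limitations of [1]. The distance from $\mathcal X_T$ itself to any convex set is computed with $\mathrm{poly}(1/\epsilon)$ simulations in any dimension (Theorem 3).
- We show that $\Lambda$ is independent of size for smooth networks, and that the problem is NP-hard for explicit networks when $\mu>2$ (Theorem 4).

*Outline.* Sections II and III cover prior work and preliminaries. Theorem 1 is stated in Section IV and proved in Section V. Theorems 2 and 3 are stated in Section VI and proved in Section VII. Section VIII treats networks, and Section IX concludes.

## II. Related work

*1) Numerical methods.* Set propagation [2] and contraction bounds [3] scale well, but reaching a prescribed accuracy generally requires subdivision. Estimators based on independent endpoint samples need exponentially many samples in $n$ [4]. That lower bound does not cover methods that use the dynamics, such as adversarial sampling [5]. Hamilton–Jacobi equations can be reduced pointwise to non-convex problems in $\mathbb R^n$, which [6] solves by descent with restarts. We know of no published dimension-free guarantee of global optimality for these methods.

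For static networks with one smooth hidden layer, [7] gives guarantees on small Euclidean balls. Smooth activations and spectral norm bounds also give width-independent sample complexity in learning [8].

*2) On geometry and optimal control.* Convexity of reachable sets for small times goes back to Pliś [9]. Reißig [10] and Weber and Reißig [11] give convexity criteria for images of convex sets under flows. The combination of twice the slowest rate and the fastest rate appears in [10], and it is familiar as a bunching condition for invariant manifolds. Theorem 2 treats persistent disturbances, and Theorem 1 shows that this combination also governs complexity.

*3) Techniques.* Forward and backward sweeps are due to Krylov and Chernous'ko [12]. Our change of measure is inspired by the link between Gaussian shifts and metric entropy [13] and by low-complexity gradients [14]. Approximation schemes whose exponent counts non-convex directions appear in [15]. We also use the standard analysis of stochastic gradient descent [16] and lower bounds by hidden perturbations [17].

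## III. Notations and preliminary results

*1) Notations.* We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The projection onto a closed convex set $\mathcal C$ is $\Pi_{\mathcal C}$, and the distance to it is $d_{\mathcal C}$. Jacobians $\nabla F$ are taken in $x$.

*2) Inputs and adjoint vectors.* An input is a pair $u=(x(0),w)\in\mathcal U=\mathcal X_0\times L^2([0,T],\mathcal W)$. It has norm $\|u\|^2=\|x(0)\|^2+\int_0^T\|w\|^2dt$ and trajectory $x_u$.

We use two standard facts, valid under Assumption 1 below. First, $\mathcal U$ is weakly compact and $u\mapsto x_u(T)$ is weakly continuous, so the optimization problems below have solutions. Second, the gradient of $u\mapsto d^\top x_u(T)$ along admissible directions is $(p(0),g^\top p)$, where
$$\dot p=-\nabla F(t,x_u,w)^\top p,\qquad p(T)=d.\tag{3}$$

*3) Curved sets.* A nonempty set is *$\rho$-curved* if it has the form $\mathcal C=\{R_{\mathcal C}\le0\}$, where $R_{\mathcal C}-\frac12\|\cdot\|^2$ is convex on $\mathbb R^n$ and the subgradients of $R_{\mathcal C}$ on $\mathcal C$ have norm at most $\rho$.

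Singletons and balls of radius at most $\rho$ are $\rho$-curved. So is the body bounded by an ovaloid with principal curvatures at least $1/\rho$. Indeed, by Blaschke's rolling theorem it is an intersection of balls $B(c,\rho)$, and we take $R_{\mathcal C}(w)=\frac12\sup_c(\|w-c\|^2-\rho^2)$.

Fix $\bar c\in\mathcal C$ and $a>0$. The map
$$\nu_{\mathcal C}(p)=\Pi_{\mathcal C}(\bar c+\rho p/a)$$
is a regularization of the inverse Gauss map used in [1].

**Lemma 1 (Curved sets).** *A $\rho$-curved set has diameter at most $2\rho$. If $p$ is an outward normal at $w\in\mathcal C$, then*
$$p^\top(w-w')\ge\frac{\|p\|}{2\rho}\|w-w'\|^2\quad\text{for all }w'\in\mathcal C.\tag{4}$$
*Moreover, for all $p,p'\in\mathbb R^n$,*
$$\|\nu_{\mathcal C}(p')-\nu_{\mathcal C}(p)\|\le\frac{2\rho\|p'-p\|}{\max(a,\|p\|)}.\tag{5}$$

*Proof.* The diameter bound follows from the strong monotonicity of $\partial R_{\mathcal C}$. We may assume that $\mathcal C$ is not a singleton, so $R_{\mathcal C}$ is negative somewhere. A nonzero normal at $w$ is then a positive multiple of some $\zeta\in\partial R_{\mathcal C}(w)$, and $R_{\mathcal C}(w)=0$. The inequality $0\ge R_{\mathcal C}(w')\ge\zeta^\top(w'-w)+\frac12\|w'-w\|^2$ gives (4).

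Let $z=\bar c+\rho p/a$ and $w=\Pi_{\mathcal C}(z)$, and define $z',w'$ likewise. Adding (4) for the normal $z-w$ to $(z'-w')^\top(w'-w)\ge0$ gives
$$\big(1+d_{\mathcal C}(z)/(2\rho)\big)\|w-w'\|\le\|z-z'\|.$$
Since $d_{\mathcal C}(z)\ge\max(0,\rho\|p\|/a-2\rho)$, we obtain (5). ∎

## IV. The complexity of $\mathrm H(\mathcal X_T)$

The first two assumptions are quantitative versions of those in [1].

**Assumption 1 (Regular dynamics).** The maps $f,g$ are Borel and $C^1$ in $x$, and $f(\cdot,0)$ is integrable. Moreover, $\|g\|\le1$, $\|g^{-1}\|\le\gamma$, and $\|\nabla F(t,x,w)\|\le L$ for $w\in\mathcal W$.

**Assumption 2 (Curved uncertainty sets).** $\mathcal W$ and $\mathcal X_0$ are $\rho$-curved.

**Assumption 3 (Dominated second derivatives).** There are $\Lambda>0$ and a Borel matrix-valued map $S(t,x,w,p)$, uniformly Lipschitz in $p$, with $\|S\|_F\le\Lambda\|p\|$ and the following property. For all $x,x'\in\mathrm H(\mathcal X_t)$, $w,w'\in\mathcal W$, and $p\in\mathbb R^n$,
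$$\big(\nabla F(t,x',w')-\nabla F(t,x,w)\big)^\top p=S(t,x,w,p)\,v\quad\text{for some }\|v\|\le\|(x'-x,w'-w)\|.$$

Any system with an $M$-Lipschitz Jacobian satisfies Assumption 3 with $S=M\|p\|I_n$ and $\Lambda=M\sqrt n$. For networks, the factor $\sqrt n$ disappears (Section VIII). No rank or smallness condition is imposed.

**Assumption 4 (Contraction rates in $[1,\mu]$).** $g=I_n$, and $-\mu\|v\|^2\le v^\top\nabla f(t,x)v\le-\|v\|^2$ for all $t,x,v$.

Constant invertible matrices $g$ and constant contraction metrics reduce to this case by linear changes of variables and a rescaling of time.

*Cost model.* An algorithm knows $\mathcal W,\mathcal X_0,T,d$ and the constants. A *query* selects an input and returns its trajectory, together with $f$, $g$, their Jacobians, and the map $p\mapsto S$ along it. Evaluating these objects at a single point also counts as a query.

Given $(\mu,\Lambda,\rho)$, let $\mathsf N(\epsilon)$ be the least number of queries with which a randomized algorithm computes $h_T(d)$ within $\rho\epsilon$, with probability at least $2/3$, for every system satisfying Assumptions 1–4. The values of $n$, $T$, and $L$ are unrestricted.

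Given a trajectory $(x,w)$, a vector $d$, and a noise level $\sigma(p)$, we replace (3) with the following Itô equation in the reversed time $s=T-t$:
$$\mathbf{SDE}_{d,\sigma}:\qquad dp=\nabla F(t,x,w)^\top p\,ds+\frac{\sigma(p)}{\Lambda}S(t,x,w,p)\,dB_s,\qquad p(T)=d.$$
We always write $p$ as a function of $t$. For the noise levels used below, the coefficients are Lipschitz in $p$, so there is a unique strong solution.

For $\epsilon\in(0,1/2)$, set
$$\ell=\log\frac8\epsilon,\qquad a=\frac{\epsilon}{16\ell},\qquad J=\Big\lceil\log_2\frac{160}{a\epsilon}\Big\rceil,\qquad\eta_j=\frac{2^{-j}}{\sqrt\ell},\qquad\omega(p)=\min\big(1,\max(a,\|p\|)\big).$$

> **Algorithm 1 (Noisy extremal sweeps)**
>
> 1. If $T>\ell$, simulate any input up to time $T-\ell$. Restart the clock there, with the state reached as the only initial state.
> 2. Let $x^0$ be any trajectory.
> 3. For $j=0,\dots,J$:
>    - solve $\mathbf{SDE}_{d,\sigma}$ along $x^j$ with $\sigma=\eta_j/\sqrt\omega$ to obtain $p^j$;
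>    - let $x^{j+1}$ solve (1) with $x(0)=\nu_{\mathcal X_0}(p^j(0))$ and $w(t)=\nu_{\mathcal W}(p^j(t))$.
> 4. Return $y=x^{J+1}(T)$.

Below, $c$ and $C$ denote positive constants that depend only on $\mu$.

**Theorem 1 (Complexity of the convex hull).** *Let $\mu>1$ and define*
$$E(\epsilon)=\begin{cases}\ell^2&\text{if }\mu<2,\\ \ell^6&\text{if }\mu=2,\\ \ell^4\,\epsilon^{-(2-4/\mu)}&\text{if }\mu>2.\end{cases}$$

*(a) Under Assumptions 1–4, Algorithm 1 makes $O(\ell)$ queries and returns a state $y\in\mathcal X_T$ such that*
$$\mathbb P\big(d^\top y\ge h_T(d)-\rho\epsilon\big)\ge\tfrac14\exp\big(-C\Lambda^2\rho^2E(\epsilon)\big).$$
*In particular, $\mathsf N(\epsilon)\le C\ell\exp(C\Lambda^2\rho^2E(\epsilon))$.*

*(b) If $\mu>2$, then $\log\mathsf N(\epsilon)\ge c\Lambda^2\rho^2\epsilon^{-(2-4/\mu)}$ for all sufficiently small $\epsilon$.*

*(c) If $\Lambda\rho\ge C$, then $\log\mathsf N(\epsilon)\ge c\ell^2$ for all sufficiently small $\epsilon$.*

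Every output is a reachable state. Repeating the algorithm and keeping the best output therefore gives a half-space $\{z:d^\top z\le d^\top y+\rho\epsilon\}$ that contains $\mathcal X_T$ with probability $1-\delta$, at a cost proportional to $\log(1/\delta)$.

## V. Proof of Theorem 1

We first show that a change of measure makes the noisy adjoint follow a trajectory unknown to the algorithm. We then bound the cost of following an optimal trajectory, and finally construct hard instances. Rescaling the state, we assume $\rho=1$, which replaces $\Lambda$ with $\Lambda\rho$.

### A. Steering the noise

Suppose that finitely many equations $\mathbf{SDE}_{d^j,\sigma_j}$ are solved in sequence with independent Brownian motions. The data $(x^j,w^j,d^j)$ may depend on earlier solutions, and the $\sigma_j$ are bounded away from zero.

**Lemma 2 (Change of measure).** *Let Assumptions 1–3 hold. Let $A^j(t)$ and $\Delta^j(t)$ be determined by the earlier solutions. Suppose that $A^j(t)$ is an average of matrices $\nabla F(t,x',w')$, over points of $\mathrm H(\mathcal X_t)\times\mathcal W$ within distance $\Delta^j(t)$ of $(x^j(t),w^j(t))$.*

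*Then there is a probability measure $\mathbb Q$ under which each $p^j$ solves its equation with $A^j$ in place of $\nabla F$. Every event $\mathcal E$ with $\mathbb Q(\mathcal E)\ge1/2$ satisfies*
$$\mathbb P(\mathcal E)\ge\frac14\exp\Big(-\Lambda^2\sum_j\mathbb E_{\mathbb Q}\int_0^T\frac{\Delta^j(t)^2}{\sigma_j(p^j(t))^2}\,dt\Big).\tag{6}$$

*Proof.* Let $v^j=S^+(A^j-\nabla F)^\top p^j$, where $S^+$ is the pseudo-inverse, and $S$ and $\nabla F$ are evaluated along $(x^j,w^j,p^j)$. Assumption 3 and convexity give $Sv^j=(A^j-\nabla F)^\top p^j$ and $\|v^j\|\le\Delta^j$.

Concatenate the Brownian motions into $B$, and the drifts $\Lambda v^j/\sigma_j(p^j)$ into $b$. The process $b$ is bounded and progressively measurable. By Girsanov's theorem [18, Sec. 3.5], $B-\int b\,ds$ is a Brownian motion under
$$d\mathbb Q=\exp\Big(\int b^\top dB-\frac12\int\|b\|^2ds\Big)d\mathbb P.$$
This proves the first claim.

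The relative entropy of $\mathbb Q$ with respect to $\mathbb P$ equals $\frac12\mathbb E_{\mathbb Q}\int\|b\|^2ds$. By the data processing inequality, it is at least $\mathbb Q(\mathcal E)\log(1/\mathbb P(\mathcal E))-\log2$. This gives (6). ∎

### B. Following an optimal trajectory

By Assumption 4, the difference of two trajectories satisfies
$$\|\delta x(t)\|\le e^{-t}\|\delta x(0)\|+\int_0^te^{-(t-r)}\|\delta w(r)\|\,dr\le2.\tag{7}$$
Step 1 of the algorithm therefore lowers $h_T(d)$ by at most $2e^{-\ell}=\epsilon/4$, and it preserves the assumptions. From now on, $T\le\ell$.

Let $\bar u$ be the constant input formed by the base points of $\nu_{\mathcal X_0}$ and $\nu_{\mathcal W}$. Let $u^*$ maximize $d^\top x_u(T)-\frac a2\|u-\bar u\|^2$, with trajectory $x^*$ and adjoint $p^*$ given by (3). The penalty is at most $2a(1+T)\le\epsilon/4$, so
$$d^\top x^*(T)\ge h_T(d)-\epsilon/4.\tag{8}$$
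The first-order conditions read $x^*(0)=\nu_{\mathcal X_0}(p^*(0))$ and $w^*(t)=\nu_{\mathcal W}(p^*(t))$.

We measure errors with the weight $\omega^*(t)=\omega(p^*(t))$. Assumption 4 gives $\|p^*\|\le\frac d{dt}\|p^*\|\le\mu\|p^*\|$. Hence $\omega^*=\max(a,\|p^*\|)\in[a,1]$, and for $r\le t$,
$$e^{-(t-r)}\sqrt{\omega^*(t)}\le k(t-r)\sqrt{\omega^*(r)},\qquad k(\tau):=e^{-\tau}\min\big(e^{\mu\tau/2},a^{-1/2}\big).\tag{9}$$
Set $K=\sup_{\tau\ge0}k(\tau)+\int_0^\infty k\,d\tau$. Then $1\le K\le2a^{-1/2}$. Splitting the integral at $\tau=\log(1/a)/\mu$ gives
$$K\le\begin{cases}1+2/(2-\mu)&\text{if }\mu<2,\\ 2+\frac12\log(1/a)&\text{if }\mu=2,\\ \big(2+2/(\mu-2)\big)\,a^{-(1/2-1/\mu)}&\text{if }\mu>2.\end{cases}\tag{10}$$

Apply Lemma 2 with $A^j=\nabla f(t,x^*)$ and $\Delta^j=\|x^j-x^*\|$. Expectations are now taken under $\mathbb Q$, and $\mathbb E_j$ is conditional on the sweeps before the $j$th.

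**Lemma 3 (One sweep).** *For all $j$ and $t$,*
$$\mathbb E_j\,\omega(p^j(t))\le2\omega^*(t)+6\eta_j^2K^2,\qquad\omega^*(t)\,\mathbb E\|x^{j+1}(t)-x^*(t)\|^2\le100\,\eta_j^2K^4.\tag{11}$$

*Proof.* Write $\eta=\eta_j$ and $m=\mathbb E_j\|p^j-p^*\|^2$, and let primes denote derivatives in $s=T-t$. The drift under $\mathbb Q$ is linear, so $\mathbb E_jp^j=p^*$. The diffusion matrix has squared Frobenius norm at most
$$\eta^2\|p^j\|^2/\omega(p^j)\le\eta^2\big(\|p^j\|+\|p^j\|^2\big).$$
Itô's formula and Assumption 4 give $m'\le-2m+\eta^2(2\omega^*+\sqrt m+m)$. Thus $\tilde m=e^{-\eta^2s}m$ satisfies
$$\tilde m'\le-2\tilde m+\eta^2\sqrt{\tilde m}+2\eta^2\omega^*,\qquad\tilde m(T)=0.$$

By (9),
$$m_0(t):=2\eta^2\int_t^Te^{-2(r-t)}\omega^*(r)\,dr\le2\eta^2K^2\omega^*(t).$$
The function $U=\sqrt{m_0}+\eta^2$ satisfies, for $s>0$,
$$(U^2)'=(-2m_0+2\eta^2\omega^*)\frac{U}{\sqrt{m_0}}\ge-2U^2+2\eta^2U+2\eta^2\omega^*.$$
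Since $\xi\mapsto-2\xi+\eta^2\sqrt\xi$ decreases for $\xi\ge\eta^4$, comparison gives $\tilde m\le U^2$. As $\eta^2T\le1$,
$$m\le2e(m_0+\eta^4)\le11\eta^2K^2(\omega^*+\eta^2).\tag{12}$$

The map $\omega$ is 1-Lipschitz, so $\mathbb E_j\omega(p^j)\le\omega^*+\sqrt m$. The first claim follows from (12) and the arithmetic-geometric mean inequality.

Next, we have $\omega^*\,\mathbb E\|w^{j+1}-w^*\|^2\le100\eta^2K^2$ at every time. Where $\omega^*\le\eta^2$, this follows from the diameter bound. Elsewhere, (5) and (12) bound the left side by $88\eta^2K^2$. The same estimate holds for the initial states, with the weight $\omega^*(0)$.

Multiply (7) by $\sqrt{\omega^*(t)}$ and apply (9) and Minkowski's inequality. We obtain
$$\big(\omega^*(t)\,\mathbb E\|x^{j+1}(t)-x^*(t)\|^2\big)^{1/2}\le10\eta K\Big(k(t)+\int_0^tk\,d\tau\Big)\le10\eta K^2.\qquad∎$$

### C. Concluding the proof of (a)

Since $\omega^*(T)=1$, Lemma 3 gives $\mathbb E\|x^{J+1}(T)-x^*(T)\|\le10\eta_JK^2\le\epsilon/4$. This distance is thus at most $\epsilon/2$ with $\mathbb Q$-probability at least $1/2$. On that event, (8) and the loss from Step 1 give a total error of at most $\epsilon$.

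It remains to bound the sum in (6). The term $j=0$ is at most $4T/\eta_0^2\le4\ell^2$. For $j\ge1$, we condition on the earlier sweeps and use (7), (11), and $\eta_{j-1}=2\eta_j$:
$$\eta_j^{-2}\,\mathbb E\int_0^T\|x^j-x^*\|^2\,\omega(p^j)\,dt\le\ell\,(800K^4+24K^2).$$
As $J=O(\ell)$, the sum is $O(\ell^2K^4)$, which is at most $CE(\epsilon)$ by (10). Lemma 2 proves the probability bound, and independent repetition proves the bound on $\mathsf N$. ∎

### D. Lower bounds

**Lemma 4 (Hidden perturbations).** *Consider a reference system and $N$ perturbations, all with the same $S,\mathcal W,\mathcal X_0$. Suppose that each perturbation raises $h_T(d)$ by more than $2\epsilon$, and that each query of the reference system meets the supports of at most $Z$ perturbations. Then computing $h_T(d)$ within $\epsilon$ with probability $2/3$ takes at least $N/(3Z)$ queries.*

*Proof.* With the same random choices, the runs on the reference system and on a perturbation agree until its support is met. The run on the reference system must therefore meet each support with probability at least $1/3$. Sum over the perturbations. ∎

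Our instances have state $x=(y,z)\in\mathbb R^m\times\mathbb R$, direction $d=(0,1)$, and dynamics
$$\dot y=-\lambda_1y+w_y,\qquad\dot z=-\lambda_2z+\psi(t,y)+w_z.\tag{13}$$
Unless stated otherwise, $\mathcal X_0=\{0\}$ and $\mathcal W=B(0,1)$. Assumption 4 holds if $1+\|\nabla\psi\|\le\lambda_1\le\lambda_2\le\mu-\|\nabla\psi\|$. For $\psi=0$, the support value is $h^0=\int_0^Te^{-\lambda_2(T-t)}dt$.

We use the bump $\chi(y)=(1-\|y\|^2)_+^2$, whose gradient is bounded by 2 and is 8-Lipschitz. We also use the Huber function $\mathrm{hub}$, the $C^1$ function equal to $v^2/2$ for $|v|\le v_0$ and affine on either side.

*Proof of (b).* Given a unit vector $\xi\in\mathbb R^m$, apply $w=(\xi,0)$ on $[0,1]$ and $w=(0,1)$ afterwards. With $r=e^{-\lambda_1T}(e^{\lambda_1}-1)/\lambda_1$, this input gives $y(t)=re^{\lambda_1(T-t)}\xi$ for $t\ge1$, and
$$z(T)\ge h^0-e^{-\lambda_2(T-1)}+\int_0^Te^{-\lambda_2(T-t)}\psi(t,y(t))\,dt.\tag{14}$$

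Take $T=\log(1/\epsilon)/\mu$, $\lambda_1=1+1/T$, and $\lambda_2=\mu-1/T$. Then $c\epsilon^{1/\mu}\le r\le C\epsilon^{1/\mu}$ and $e^{-\lambda_2(T-1)}\le C\epsilon$.

A spherical cap $\{\xi_1\ge1/2\}$ has relative measure at most $e^{-m/8}$, so there are $N\ge e^{m/8}$ unit vectors at mutual distance at least 1. The reference system has $\psi=0$, and each of these vectors defines a perturbation
$$\psi_\xi(y)=\frac{\Lambda r^2}{128\sqrt m}\,\chi\Big(\frac{4(y-r\xi)}r\Big).$$
Its gradient is $\Lambda m^{-1/2}$-Lipschitz, so Assumption 3 holds with $S=\Lambda m^{-1/2}\|p\|\,[I_m\ 0]^\top$. For small $\epsilon$, we have $\|\nabla\psi_\xi\|\le\Lambda r\le1/T$, so Assumption 4 holds.

For $T-t\le1/20$, the trajectory above satisfies $\|y(t)-r\xi\|\le r/8$. By (14),
$$h_T(d)\ge h^0-C\epsilon+c\Lambda\epsilon^{2/\mu}/\sqrt m.$$
This exceeds $h^0+2\epsilon$ for $m=\lfloor c'\Lambda^2\epsilon^{-(2-4/\mu)}\rfloor$, with $c'>0$ small depending on $\mu$.

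The supports are at least $r/2$ apart and $\|\dot y\|\le2$. Hence $Z\le1+4T/r$, which is polynomial in $1/\epsilon$. Lemma 4 proves (b). ∎

*Proof of (c).* We create one flat direction per unit of time. Set
$$\lambda_1=\lambda_2=\lambda=\frac{1+\mu}2,\qquad m=\Big\lfloor\frac{\log(1/\epsilon)}{20\lambda}\Big\rfloor,\qquad T=m+2.$$
For $1\le i\le m$, let $v_i(t)=\min(1,(i+1-t)_+)$, and let $\dot\varphi_i=-\lambda\varphi_i+v_i$ with $\varphi_i(0)=0$. Then $\varphi_i\le1$, and $\varphi_i(t)\ge ce^{-\lambda(t-i)}$ for $t\ge i$. In particular, $\beta_i=\mathbf 1_{[i,i+1)}/\varphi_i$ is bounded by $C$.

The reference system has $\psi(t,y)=\sum_i\beta_i(t)\,\mathrm{hub}(y_i)$, with $v_0$ small enough that $\|\nabla\psi\|\le(\mu-1)/2$. Along any trajectory, differentiating $e^{\lambda t}v_iy_i^2/\varphi_i$, which vanishes at both ends of $[0,T]$, gives
$$\int_0^Te^{\lambda t}(w_i^2-\beta_iy_i^2)\,dt=\int_0^Te^{\lambda t}\Big(w_i-\frac{v_iy_i}{\varphi_i}\Big)^2dt.\tag{15}$$
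Since $w_z\le1-\|w_y\|^2/2$ and $\mathrm{hub}(v)\le v^2/2$, the reference system has support value $h^0$.

Now take $\xi$ in the grid $\epsilon^{0.35}\mathbb Z^m\cap[0,\epsilon^{0.3}]^m$, and apply $w_i=\xi_iv_i$ and $w_z=(1-\|w_y\|^2)^{1/2}$. The trajectory is $y^\xi(t)=(\xi_i\varphi_i(t))_i$. It stays in the quadratic region of $\mathrm{hub}$ and makes (15) vanish. Hence $z(T)\ge h^0-\|\xi\|^4=h^0-o(\epsilon)$.

Let $r=\epsilon^{0.45}$. The perturbation indexed by $\xi$ adds $m^{-1/2}r^2\chi((y-y^\xi(t))/r)$ to $\psi$ for $t\in[T-1,T]$. This raises $z(T)$ by at least $cm^{-1/2}\epsilon^{0.9}$, so the support value exceeds $h^0+2\epsilon$ for small $\epsilon$.

Assumption 4 still holds. Assumption 3 holds with $\Lambda=C$: take $S$ to be $C\|p\|$ times the $i$th basis vector on $[i,i+1)$, and $S=8m^{-1/2}\|p\|\,[I_m\ 0]^\top$ on $[T-1,T]$.

On this last interval, use the coordinates $e^{\lambda(t-T)}y$. The centers of the bumps are then fixed and at least $c\epsilon^{0.4}$ apart, their radii are at most $r$, and trajectories have speed at most 1. Thus $Z\le C\epsilon^{-0.4}$, whereas $N\ge\epsilon^{-0.05m}$. Lemma 4 proves (c). ∎

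### E. Discussion and insights

A change of input made $\tau$ time units before the end moves the final state by at most $e^{-\tau}$. Its second-order effect can therefore be of order $e^{-2\tau}$. By (4), the curvature of $\mathcal W$ penalizes this change in proportion to the adjoint norm, which can be as small as $e^{-\mu\tau}$. When $\mu>2$, the nonlinearity eventually outweighs the curvature, however weak it is.

When $\mu<2$ and $4\Lambda\rho K^2\le1$, no noise is needed. Run the sweeps with $\sigma=0$ and let $D_j=\sup_t\sqrt{\omega^*}\,\|x^j-x^*\|$. Variation of constants and (9) give $\|p^j-p^*\|\le\Lambda KD_j\sqrt{\omega^*}$. Then (5) and (7) give $D_{j+1}\le2\Lambda\rho K^2D_j\le D_j/2$. Thus $O(\ell)$ queries suffice, and (c) does require a lower bound on $\Lambda\rho$.

## VI. From $\mathrm H(\mathcal X_t)$ to $\mathcal X_t$

We turn to the second limitation of [1]. We first ask when the convex hull is exact.

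**Theorem 2 (Convexity at all times).** *Let $\mu>1$ and $M,\rho>0$. The following statements are equivalent.*

1. *For every system satisfying Assumptions 1, 2, and 4 whose Jacobian $\nabla f$ is $M$-Lipschitz in $x$, all reachable sets $\mathcal X_T$ are convex.*
2. *$\mu<2$ and $M\rho\le(1-\mu/2)^2$.*

On a bounded horizon, the reachable set is tractable even when it is not convex. We rescale time so that $T=1$ and drop Assumption 4. The dynamics may now be unstable, and $g$ may depend on the state.

Let $\mathcal T\subset\mathbb R^n$ be a nonempty closed convex target, and define
$$\mathcal R(u)=R_{\mathcal X_0}(x(0))+\int_0^1R_{\mathcal W}(w(t))\,dt,\qquad\alpha=\frac{e^{-L}}{2\gamma\rho}.$$

> **Algorithm 2 (Noisy descent toward a target)**
>
> Start from any $u^1\in\mathcal U$. For $j=1,\dots,N-1$:
>
> 1. Compute the trajectory $x^j$ of $u^j$, and the least-norm subgradients $d^j\in\partial d_{\mathcal T}(x^j(1))$ and $\zeta^j\in\partial\mathcal R(u^j)$.
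> 2. Solve $\mathbf{SDE}_{d^j,1}$ along $(x^j,w^j)$, and set $G^j=(p^j(0),g(\cdot,x^j)^\top p^j)$.
> 3. Set $u^{j+1}=\Pi_{\mathcal U}\big(u^j-\frac{2}{\alpha(j+1)}(G^j+\alpha\zeta^j)\big)$.
>
> Return $y=x_{u^N}(1)$.

The projection onto $\mathcal U$ acts pointwise in time.

**Theorem 3 (Non-convex reachability at polynomial cost).**

*(a) Let Assumptions 1–3 hold with $T=1$, and set*
$$N=\lceil640\,e^{6L}\gamma^2/\epsilon^2\rceil,\qquad\kappa=480\,e^{6L}\gamma^2\Lambda^2\rho^2.$$
*Algorithm 2 makes $N$ queries. With probability at least $\frac14(eN)^{-\kappa}$, its output $y\in\mathcal X_1$ satisfies*
$$d_{\mathcal T}(y)\le\min_{z\in\mathcal X_1}d_{\mathcal T}(z)+\rho\epsilon.$$

*(b) The order $\Lambda^2\rho^2$ of the exponent is optimal. For $L=2$, $\gamma=\rho=1$, $m=\lfloor\Lambda^2/121\rfloor\ge1$, and $\epsilon\le1/256$, computing $h_1(d)$ within $\epsilon$ with probability $2/3$ takes at least $\frac13(256\epsilon)^{-m/2}$ queries.*

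Repeating Algorithm 2 gives failure probability $\delta$ with $O(\epsilon^{-2-2\kappa}\log(1/\delta))$ queries, for any $n$. A distant half-space target gives the support function. A singleton target decides membership in $\mathcal X_1$ up to the tolerance $\rho\epsilon$.

## VII. Proofs of Theorems 2 and 3

*Proof of Theorem 2, (2) ⇒ (1).* Let $y\notin\mathcal X_T$, let $x^*(T)$ be a nearest reachable state, and let $p$ solve (3) along $x^*$ with $d=y-x^*(T)$. By first-order optimality, $p(0)$ is normal to $\mathcal X_0$ at $x^*(0)$, and $p(t)$ is normal to $\mathcal W$ at $w^*(t)$.

Let $\theta=1-\mu/2$. For any other trajectory, write $\delta x=x-x^*$ and $\delta w=w-w^*$. Taylor's formula and (4) give
$$\frac d{dt}\,p^\top\delta x\le\|p\|\Big(\frac M2\|\delta x\|^2-\frac1{2\rho}\|\delta w\|^2\Big).$$
Assumption 4 gives
$$\frac d{dt}\big(\|p\|\|\delta x\|^2\big)\le\|p\|\big(-2\theta\|\delta x\|^2+2\|\delta x\|\|\delta w\|\big)\le\|p\|\Big(-\theta\|\delta x\|^2+\frac1\theta\|\delta w\|^2\Big).$$
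Since $M\rho\le\theta^2$, the function $V=p^\top\delta x+\frac\theta{2\rho}\|p\|\|\delta x\|^2$ is nonincreasing. By (4), $V(0)\le0$. Thus $d^\top(x(T)-x^*(T))\le0$, and a hyperplane strictly separates $y$ from $\mathcal X_T$. As $y$ was arbitrary, $\mathcal X_T$ is convex.

*(1) ⇒ (2).* Suppose that (2) fails. Choose $1<\lambda_1<\lambda_2<\mu$ with $M\rho>(\lambda_1-\lambda_2/2)_+^2$. Consider (13) with $m=1$, $\mathcal W=B(0,\rho)$, and $\psi=M\,\mathrm{hub}$, where $v_0$ is small enough for Assumption 4.

Compare the input $(0,\rho)$ with $w_y=\varepsilon e^{-\lambda_2t/2}$, $w_z=(\rho^2-w_y^2)^{1/2}$. The change in $z(T)$ is
$$\frac{\varepsilon^2}2e^{-\lambda_2T}\int_0^T\Big(M\varphi(t)^2-\frac1\rho\Big)dt+O(\varepsilon^4),\qquad\varphi(t)=\int_0^te^{-(\lambda_1-\lambda_2/2)s}ds.$$
This is positive for large $T$ and small $\varepsilon$. Hence every trajectory maximizing $z(T)$ has $y\not\equiv0$.

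Replacing $y$ with $|y|$ gives another maximizing trajectory. Its adjoint has $p_z>0$ and $p_y\ge0$, because $\psi'\ge0$ on $[0,\infty)$. Thus $w_y=\rho p_y/\|p\|\ge0$, so $e^{\lambda_1t}|y|$ is nondecreasing. It follows that every maximizer has $y(T)\ne0$.

By symmetry, both points $(\pm y(T),z(T))$ are reachable, and their midpoint is not. ∎

For Theorem 3, let $\mathcal J(u)=d_{\mathcal T}(x_u(1))$. Invertibility and curvature allow us to add a strongly convex penalty of fixed size without changing the optimum.

**Lemma 5 (The penalty is exact).** *Every minimizer $u^*$ of $\mathcal J+\alpha\mathcal R$ on $\mathcal U$ minimizes $\mathcal J$.*

*Proof.* We may assume $\mathcal J(u^*)>0$. Then $d_{\mathcal T}$ has a unit gradient at $x^*(1)$, and the corresponding adjoint satisfies $\|p(t)\|\ge e^{-L}$. Hence $\|p(0)\|$ and $\|g^\top p(t)\|$ are at least $2\alpha\rho$.

Suppose that $w^*(t)$ is interior to $\mathcal W$ on a set of positive measure. On a subset $I$ of positive measure, it stays a fixed distance from the boundary. Move it there at unit speed in the direction $-g^\top p$. This decreases $\mathcal J$ at rate at least $2\alpha\rho|I|$ and increases $\alpha\mathcal R$ at rate at most $\alpha\rho|I|$, a contradiction. The same argument applies to $x^*(0)$.

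Thus $\mathcal R(u^*)=0$. Since $\mathcal R\le0$ on $\mathcal U$, we obtain $\mathcal J(u^*)\le\mathcal J(u)+\alpha\mathcal R(u)\le\mathcal J(u)$ for all $u\in\mathcal U$. ∎

*Proof of Theorem 3(a).* Fix $u^*$ as in Lemma 5. Grönwall's inequality gives
$$\sup_t\|x^j(t)-x^*(t)\|\le\sqrt2\,e^L\|u^j-u^*\|.\tag{16}$$
Apply Lemma 2 with the secant matrices
$$A^j=\int_0^1\nabla F\big(t,x^j+\theta(x^*-x^j),w^*\big)\,d\theta,\qquad\Delta^j=\|(x^j-x^*,w^j-w^*)\|.$$
They satisfy the exact identity
$$\frac d{dt}(x^j-x^*)=A^j(x^j-x^*)+g(t,x^j)(w^j-w^*).$$
Under $\mathbb Q$, the conditional mean $\mathbb E_jp^j$ solves $\dot p=-(A^j)^\top p$ with $p(1)=d^j$. Integration by parts and the convexity of $d_{\mathcal T}$ yield
$$\langle\mathbb E_jG^j,u^j-u^*\rangle=(d^j)^\top\big(x^j(1)-x^*(1)\big)\ge\mathcal J(u^j)-\mathcal J(u^*).$$
Since $\mathcal R$ is 1-strongly convex and $u^*$ minimizes $\mathcal J+\alpha\mathcal R$,
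$$\langle\mathbb E_jG^j+\alpha\zeta^j,u^j-u^*\rangle\ge\frac\alpha2\|u^j-u^*\|^2.\tag{17}$$

Itô's formula gives $\mathbb E_j\|p^j(t)\|^2\le e^{2L+1}$. Also $\|\alpha\zeta^j\|\le1/\sqrt2$, because $\gamma\ge1$. Therefore $\mathbb E_j\|G^j+\alpha\zeta^j\|^2\le10e^{2L}$.

Let $r_j=\mathbb E_{\mathbb Q}\|u^j-u^*\|^2$ and $\Gamma=40e^{2L}/\alpha^2=160e^{4L}\gamma^2\rho^2$. The projection is nonexpansive, so (17) gives
$$r_{j+1}\le\frac{j-1}{j+1}\,r_j+\frac{\Gamma}{(j+1)^2}.$$
As $r_1\le8\rho^2\le\Gamma$, induction gives $r_j\le\Gamma/j$.

With $\mathbb Q$-probability at least $1/2$, we thus have $\|u^N-u^*\|^2\le2\Gamma/N$. On this event, (16) gives $\|y-x^*(1)\|\le\rho\epsilon$. By (16) again, the exponent in (6) has magnitude at most
$$3e^{2L}\Lambda^2\sum_{j<N}r_j\le\kappa(1+\log N).$$
Lemmas 2 and 5 conclude the proof. ∎

*Proof of Theorem 3(b).* Use (13) with $\lambda_1=\lambda_2=0$, $\mathcal X_0=B(0,1)$, $\mathcal W=B(0,\epsilon/10)$, and
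$$\psi(y)=\max_{\|s\|\le1}\Big(s^\top y-\sqrt{1+\|s\|^2}\Big).$$
The gradient of $\psi$ is bounded by 1. It is 3-Lipschitz, since the subtracted function is $2^{-3/2}$-strongly convex on the unit ball. By Cauchy–Schwarz, $z+\psi(y)\le0$ on $\mathcal X_0$, with equality if $\|y\|\le1/2$ and $z=(1-\|y\|^2)^{1/2}$. Hence $h_1(d)\le\epsilon/5$.

Let $r=2\sqrt\epsilon$, and choose at least $(8r)^{-m}$ points $\xi\in B(0,1/2)$ at mutual distance at least $4r$. Adding $r^2\chi((y-\xi)/r)$ to $\psi$ gives $h_1(d)\ge4\epsilon$. All these systems satisfy Assumptions 1–3 with $S=11\|p\|\,[I_m\ 0]^\top$. A query meets at most one support, so Lemma 4 applies with $Z=1$. ∎

## VIII. Applications to networks

A *network* with parameters $(D,\bar a,q,\beta)$, where $\bar a\ge1$, is a map of the form
$$z_0=(x,w),\qquad y_l=A_lz_{l-1},\quad z_l=\phi_l(y_l)\quad(1\le l\le D),\qquad F=A_{D+1}z_D.$$
Here $\|A_l\|\le\bar a$. Each $\phi_l$ applies scalar units to disjoint blocks of at most $q$ coordinates. The gradient of each unit is bounded by 1 and is $\beta$-Lipschitz. Widths are arbitrary, biases are part of the units, and all data may depend measurably on $t$.

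This class includes the neural feedback loops $\dot x=Ax+B\pi(x)+w$ of [1], with softplus or tanh activations and dense weights. It also includes systems on bounded-degree graphs whose local interactions have bounded first and second derivatives. For these, $A_1$ copies each variable to the interactions that use it.

**Theorem 4 (Networks).**

*(a) If $F$ is a network and $\mathrm H(\mathcal X_t)\times\mathcal W$ has diameter at most $\Delta$, then Assumption 3 holds with*
$$\Lambda=D\,2^{D/2}\,\bar a^{D+1}\bar\beta\,(1+\bar\beta\Delta)^{D-1},\qquad\bar\beta=\sqrt q\,\beta\,\bar a^D.$$
*The matrix $S$ can be evaluated in a number of operations polynomial in the size of the network.*

*(b) Fix $\mu>2$ and $\Lambda>0$. Computing $h_T(d)$ within $\epsilon$ is NP-hard for networks with $D=1$ and analytic units that satisfy Assumptions 1–4 with $\rho=1$. This holds with $T=O(\log n)$ and $1/\epsilon$ polynomial in $n$.*

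We can take $\Delta=3\rho$ in Theorem 1 and $\Delta=(4e^L+2)\rho$ in Theorem 3. Neither the widths nor $n$ enter $\Lambda$.

*Proof of (a).* Define the backpropagated vectors
$$c_D=A_{D+1}^\top p,\qquad c_{l-1}=A_l^\top\nabla\phi_l(y_l)^\top c_l.$$
Then $\|c_l\|\le\bar a^{D+1-l}\|p\|$, and $c_0$ is the gradient of $p^\top F$ in $(x,w)$. Use primes for the same quantities at a point at distance $\delta\le\Delta$, so that $\|y_l'-y_l\|\le\bar a^l\delta$.

We construct matrices $S_l$, independent of the primed point, such that $c_l'-c_l=S_lv$ for some $\|v\|\le\delta$. Start with $S_D=0$. Given $S_l$, each coordinate has the envelope
$$|c'_{l,i}|\le\hat c_i:=|c_{l,i}|+\Delta\|\mathrm{row}_i(S_l)\|,\qquad\|\hat c\|\le\|c_l\|+\Delta\|S_l\|_F.$$
We have
$$c'_{l-1}-c_{l-1}=A_l^\top\Big[\nabla\phi_l(y_l)^\top(c_l'-c_l)+\big(\nabla\phi_l(y_l')-\nabla\phi_l(y_l)\big)^\top c_l'\Big].$$
Let $\hat C$ be the diagonal matrix with entry $\hat c_i$ throughout the $i$th block. Block by block, the last term in the bracket equals $\beta\bar a^l\hat Cv'$ for some $\|v'\|\le\delta$. We may therefore take
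$$S_{l-1}=\sqrt2\,A_l^\top\big[\ \nabla\phi_l(y_l)^\top S_l\quad\ \beta\bar a^l\hat C\ \big].$$
Since $\|\hat C\|_F\le\sqrt q\|\hat c\|$, the numbers $\tau_l=\bar a^l\|S_l\|_F$ satisfy
$$\tau_{l-1}\le\sqrt2\big((1+\bar\beta\Delta)\tau_l+\bar\beta\bar a^{D+1}\|p\|\big).$$
Hence $\tau_0\le\Lambda\|p\|$. Let $S$ consist of the rows of $S_0$ that correspond to $x$. The recursion is explicit and preserves uniform Lipschitz continuity in $p$. ∎

*Proof of (b).* We reduce from Max-Cut through the positivity problem for homogeneous networks, whose hardness is studied in [19]. Given a graph with $m$ edges and an integer $1\le k\le m$, let
$$\psi_0(y)=\sum_{\text{edges }ij}|y_i-y_j|-(2k-1)|y_0|-m\sum_{\text{vertices }i}(|y_i|-|y_0|)_+.$$
Clipping each $y_i$ to $[-|y_0|,|y_0|]$ does not decrease $\psi_0$. On that cube, the first sum is at most $2|y_0|$ times the maximum cut. So $\psi_0\le0$ if no cut has $k$ edges. Otherwise, $\psi_0(\xi)\ge n^{-1/2}$ for a unit vector $\xi$ proportional to a sign vector.

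Since $\max(|s|,|t|)=\frac12(|s+t|+|s-t|)$, the function $\psi_0$ is a combination of absolute values of linear forms. The sum $P$ of the magnitudes of its coefficients is polynomial in $n$. Replace each $|v|$ with $\sqrt{v^2+\tau^2}$ to obtain $\psi_\tau$, so that $|\psi_\tau-\psi_0|\le P\tau$.

Use (13) with $\psi=\theta\tau\psi_\tau$ and fixed rational rates satisfying $1<\lambda_1$ and $2\lambda_1<\lambda_2<\mu$. For $\tau\le1$, the first two derivatives of $\psi$ are bounded by $4P\theta$. Thus Assumptions 1–4 hold when $\theta$ is a sufficiently small inverse polynomial in $n$.

Take a rational $\tau$ within a factor 2 of $\theta e^{-\lambda_1T}$. If no cut has $k$ edges, then $h_T(d)\le h^0+\theta P\tau^2$. Otherwise, (14) gives
$$h_T(d)\ge h^0-e^{-\lambda_2(T-1)}+\theta\tau\big(cn^{-1/2}e^{-\lambda_1T}-P\tau\big).$$
For $\theta\le c/(8P\sqrt n)$, the gap between the two cases is at least
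$$\tfrac c4\,\theta^2n^{-1/2}e^{-2\lambda_1T}-e^{-\lambda_2(T-1)}.$$
As $\lambda_2>2\lambda_1$, this gap is positive and inverse polynomial when $T$ is a large fixed multiple of $\log n$. ∎

The query bound of Theorem 3 also bounds running time. We count arithmetic operations, Gaussian samples, evaluations of units and their gradients, and the projections and subgradients in Algorithm 2.

**Corollary 1 (Polynomial time).** *Fix $(D,\bar a,q,\beta,\gamma,\rho)$. Consider autonomous networks that satisfy Assumptions 1 and 2 with $T=1$, and whose trajectories have speed at most $V$. The distance from $\mathcal X_1$ to $\mathcal T$ can be computed within $\epsilon$, with probability $1-\delta$, in a number of operations polynomial in the network size, $V$, $1/\epsilon$, and $\log(1/\delta)$.*

*Proof.* We may take $L=\bar a^{D+1}$. Consider the Euler system $x_{i+1}=x_i+hF(x_i,w_i)$ with $hL\le1/2$. Since $F$ is affine in $w$, averaging any input over the time cells gives a local error of at most $LVh^2/2$. The two reachable sets are therefore within Hausdorff distance $e^LVh$.

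Run Algorithm 2 on the Euler system, with the adjoint recursion
$$p_i=\big(I+h\nabla F(x_i,w_i)\big)^\top p_{i+1}+\sqrt h\,\Lambda^{-1}S(x_i,w_i,p_{i+1})\,\xi_i$$
for independent standard Gaussian vectors $\xi_i$, and with $G=(p_0,(g(x_i)^\top p_{i+1})_i)$. The construction of $S$ applies to Euler states too, since it uses only a diameter bound.

The change of measure now shifts $\xi_i$ by $\sqrt h\Lambda v_i$, and the secant identity follows by summation by parts. The two bounds on the adjoint become
$$\big((1+hL)^2+h\big)^{1/h}\le e^{2L+1},\qquad(1-hL)^{1/h}\ge e^{-2L}.$$
Hence Lemma 5 and the proof of Theorem 3(a) hold with $2L$ in place of $L$. Choose $h$ with $e^LVh\le\epsilon/2$, solve the discrete problem within $\epsilon/2$, and repeat. ∎

## IX. Conclusion

Under curvature and invertibility assumptions like those of [1], and a trace bound that smooth networks satisfy, the number of simulations needed for reachability analysis does not depend on the dimension. It is polynomial in $1/\epsilon$ on a bounded horizon, even for the non-convex reachable set. For contracting systems on unbounded horizons, the ratio $\mu=2$ separates quasi-polynomial from stretched-exponential cost, and it also marks the limit of guaranteed convexity under small disturbances.

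These results have limitations. The constants are large, and we make no claim about practical performance. The parameter $\rho$ is a Euclidean radius, so disturbances of fixed size in every coordinate bring the dimension back through $\rho\sim\sqrt n$. Theorem 1 covers additive disturbances and the convex hull only. Extending it to the non-convex set, and finding the exact power of the logarithm at $\mu=2$, remain open.
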